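# Dual Gradient Tracking with Logarithmically Many Push Rounds for Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual gradient tracking solves resource allocation problems on unbalanced digraphs with two networks: prices are pulled over one, and a mismatch tracker is pushed over the other. A recent event-triggered version gives each network its own trigger. This paper asks how often the second network is needed at all. If the pull graph is strongly connected, we show that $O(\log(1/\varepsilon))$ push rounds suffice for squared allocation error $\varepsilon$, for all strongly convex costs with local constraints. The count is independent of the dimension and of the dual condition number. Our algorithm keeps the $O(1/k)$ and linear rates of the periodic method, and an accelerated version also attains the optimal $O(\varepsilon^{-1/2})$ pull rounds. We then prove that the logarithm cannot be improved by anonymous algorithms, and that $\Omega(\varepsilon^{-1/2})$ push rounds are necessary for span algorithms on every pull graph that is not strongly connected.

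**Index Terms:** Communication complexity, directed graphs, distributed resource allocation, event-triggered scheme, gradient tracking.

## I. Introduction

In distributed resource allocation (DRA), agents with private costs must meet a shared demand at minimum total cost. Economic dispatch is the standard example. On a directed network, dual methods average prices with a row-stochastic matrix and track the supply-demand mismatch with a column-stochastic matrix. The second operation is the more demanding one, because senders must know their out-neighbors and the transmitted mass must be conserved.

### A. Related Work

The distributed dual gradient tracking (DDGT) algorithm [1] applies the push-pull method [2] to the dual of DRA. It uses both networks at every iteration and has an $O(1/k)$ rate. Xu, Chen, Shi and Shi [3] introduced its event-triggered version, ET-DGT, which has separate triggers for the two variables. They proved that the rates survive and observed savings in experiments, but did not bound the number of transmissions.

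One line of work reduces all communication together. Acceleration over unbalanced digraphs needs $O(\varepsilon^{-1/2})$ rounds, each of which uses column-stochastic mixing [4]. Local-step and sporadic methods skip both variables at fixed frequencies [5], [6], and the framework in [7] allows different mixing matrices for the two variables. In all these results, the bound on tracker transmissions is polynomial in $1/\varepsilon$ or in the condition number.

A second line avoids the push network by correcting for the Perron vector of the pull matrix [8]–[10]. These methods need distinct agent indices and messages whose length grows with the number of agents. Anonymous agents that only broadcast cannot in general compute averages [11]. We know of no result on how many push rounds they need.

Several of our tools come from earlier work. Augmented Lagrangian methods on undirected graphs hold a correction fixed over many mixing steps [12]. Geometrically growing epochs give logarithmically many full gradients in SVRG++ [13]. Using one convex function as a preconditioner for another underlies relative smoothness [14]. The difficulty here is that the inner loop is biased by unknown Perron weights, and that one push round does not deliver the global mismatch.

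### B. Contributions

Our contributions are threefold.

1. **Logarithmically many push rounds.** We propose rare-push dual gradient tracking (RP-DGT). It keeps the price recursion and price trigger of ET-DGT, and attains the $O(1/k)$ rate with $O(\log k)$ push rounds (Theorem 1). Under quadratic growth it converges linearly, with a push count independent of the condition number (Theorem 2). Agents need no indices and do not estimate Perron vectors.

2. **Acceleration at the same push count.** An accelerated version uses $O(\varepsilon^{-1/2})$ pull rounds and $O(\log(1/\varepsilon))$ push rounds (Theorem 3). This matches the total round count of [4] while reducing the column-stochastic rounds exponentially.

3. **Matching lower bounds.** The pull count is optimal, and strong connectivity of the pull graph is exactly the condition for a logarithmic push count (Theorem 4). The logarithm is optimal for anonymous algorithms (Theorem 5).

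### C. Organization of the Paper

Section II states the problem and Section III develops the algorithms. Section IV proves convergence, Section V gives the lower bounds, and Section VI concludes. The remaining proofs are in the Appendix.

*Notations:* An $n\times m$ matrix $X$ has rows $x_i^\top$, one per agent. Subscripts $k,t$ index iterations, and superscripts on such matrices index phases. Vectors carry the Euclidean norm. With $\pi$ the Perron vector defined below, matrices carry the inner product $\langle X,Y\rangle=\sum_i\pi_ix_i^\top y_i$ and its norm, and $n\times n$ mixing matrices carry the induced norm. We write $\bar x=X^\top\pi$ and $\tilde X=X-\mathbf 1\bar x^\top$, so that $\|X\|^2=\|\bar x\|^2+\|\tilde X\|^2$.

## II. Problem Statement

### A. Distributed Resource Allocation Problem

The $n$ agents solve

$$\min\ \sum_{i=1}^nF_i(w_i)\quad\text{s.t.}\quad \sum_{i=1}^nw_i=\sum_{i=1}^nd_i,\qquad w_i\in\mathcal W_i\subseteq\mathbb R^m. \tag{1}$$

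An agent with $\mathcal W_i=\{0\}$ is called a load.

**Assumption 1.** Each $F_i:\mathbb R^m\to\mathbb R$ is $1/L$-strongly convex, and each $\mathcal W_i$ is closed and convex. Some point in the relative interior of $\prod_i\mathcal W_i$ satisfies the balance constraint.

### B. Dual Problem of DRA

Agent $i$'s best response to a price $p$ is $w_i(p)=\arg\min_{w\in\mathcal W_i}\{F_i(w)-p^\top w\}$. Let $\mathcal B(P)$ stack the best responses to the rows of $P$. The dual objective is

$$f(p)=\sum_i\Big(\max_{w\in\mathcal W_i}\{p^\top w-F_i(w)\}-p^\top d_i\Big).$$

By Assumption 1, problem (1) has a unique solution $W^*$, and $f$ has a minimizer $p^*$ with $w_i(p^*)=w_i^*$. Define

$$\varphi_i(u)=F_i(w_i^*+u)-F_i(w_i^*)-p^{*\top}u,$$

with value $+\infty$ if $w_i^*+u\notin\mathcal W_i$, and let $h_i$ be its convex conjugate. Then $h_i$ is convex and $L$-smooth, $\varphi_i(0)=h_i(0)=0$, and

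$$\nabla h_i(x)=w_i(p^*+x)-w_i^*,\qquad \sum_ih_i(x)=f(p^*+x)-f^*.$$

Strong convexity gives

$$\varphi_i(u)+h_i(x)-x^\top u\ \ge\ \tfrac1{2L}\|u-\nabla h_i(x)\|^2, \tag{2}$$

with equality at $u=\nabla h_i(x)$. In particular, $\varphi_i(u)\ge\|u\|^2/(2L)$ and $h_i(x)\ge\|\nabla h_i(x)\|^2/(2L)$. We put

$$\Phi(U)=\sum_i\pi_i\varphi_i(u_i),\qquad H(X)=\sum_i\pi_ih_i(x_i).$$

### C. Event-triggered Dual Gradient Tracking

A *pull round* multiplies the stacked messages by a row-stochastic matrix $R$. A *push round* multiplies them by a column-stochastic matrix $C$. The graphs of the two matrices may differ.

**Assumption 2.** The matrix $R$ has a positive diagonal and a strongly connected graph, and $C^l\to\pi_C\mathbf 1^\top$ for some probability vector $\pi_C$.

Let $\pi>0$ be the probability vector with $\pi^\top R=\pi^\top$, and let $\theta=\pi^\top\pi_C>0$. In the compact form analyzed in [3], ET-DGT is

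$$P_{k+1}=P_k+(R-I)\hat P_k+\alpha S_k,\qquad S_{k+1}=S_k+(C-I)\hat S_k-(W_{k+1}-W_k). \tag{3}$$

Here $W_k=\mathcal B(P_k)$ for $k\ge1$, $W_0=0$, and $S_0=D$ stacks the demands. A hat denotes the last broadcast value. Each variable is broadcast at time $0$, and again whenever it differs from that value by at least a threshold $e_k$. Tuning the thresholds cannot make the tracker broadcasts rare in general.

**Proposition 1.** Suppose a load $i$ with $d_i\neq0$ receives no push messages from other agents and has $c_{ii}=1/3$. For every non-increasing threshold sequence, after its second tracker broadcast this agent broadcasts at least once in every six iterations.

*Proof.* Its tracker obeys $s_{k+1}=s_k-\frac23\hat s_k$. After a broadcast of $s\ne0$ at time $k$, the next broadcast occurs at the first $t\ge1$ with $\frac{2t}3\|s\|\ge e_{k+t}$. The new value $s'=(1-\frac{2t}3)s$ is nonzero and satisfies
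$$\|s'\|=\big|1-\tfrac3{2t}\big|\,\tfrac{2t}3\|s\|\ge\tfrac14e_{k+t}.$$
Six further steps would move the tracker by $4\|s'\|\ge e_{k+t}\ge e_{k+t+6}$. ∎

## III. Algorithm Development

### A. Triggering Mechanisms

Simply skipping pushes can be unstable. Let agent 1 be an unconstrained generator, let the others be loads, and take $C=\pi_C\mathbf 1^\top$. Suppose the prices reach equilibrium between pushes, so that $\pi^\top S=0$. A push sets $S=\pi_C(d-w_1)$, where $d$ is the total demand. Since $S+W$ is constant until the next push, the next equilibrium satisfies
$$w_1^+-d=(1-\theta/\pi_1)(w_1-d).$$
This diverges when $\pi_1<\theta/2$. We therefore damp the tracker. We also give each agent a memory of its past allocations, which compensates for the incomplete mixing of a single push.

Set $\Theta_0=I$, $\Theta_l=C^l-C^{l-1}$ for $l\ge1$, and $\nu_{l,i}=(\pi^\top\Theta_l)_i/\pi_i$. Under Assumption 2 there are *network parameters* $\varsigma\in[0,1)$, $\sigma\in(0,1)$, $K\ge1$ and $\vartheta\in(0,1]$ such that, for all $l$ and $i$,

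$$\|R-\mathbf 1\pi^\top\|\le\varsigma,\qquad \|\Theta_l\|\le K\sigma^l,\qquad|\nu_{l,i}|\le K\sigma^l,\qquad\vartheta\pi_i\le\theta. \tag{4}$$

For the first bound, Jensen's inequality gives $\|RX\|\le\|X\|$, and the positive diagonal forces equal rows in the case of equality. The next two bounds hold because $C^l$ converges geometrically. Define

$$\gamma=1-\varsigma^2,\qquad\eta=\frac{\vartheta(1-\sigma)^2}{32K^2},\qquad\rho=\eta\vartheta,\qquad\delta=\frac{\rho(1-\sigma)}{48},\qquad q=1+3\delta .$$

Time is divided into phases, with one push round after each. Phase $j$ consists of the iterations $k_j\le k<k_{j+1}=k_j+T_j$, where $k_0=0$ and

$$T_0=\lceil2/\delta\rceil,\qquad T_{j+1}=\min\{\lfloor(1+\delta)T_j\rfloor,\ \bar T\}. \tag{5}$$

The cap $\bar T\ge T_0$ is an integer or $\infty$. We have $T_{j+1}\ge(1+\delta/2)T_j$ unless $T_{j+1}=\bar T$. Thus, when $\bar T=\infty$,

$$(1+\delta/2)^j\le k_j\le(1+2/\delta)T_{j-1}\qquad(j\ge1). \tag{6}$$

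### B. Rare-Push Dual Gradient Tracking Algorithm

**Algorithm 1 (RP-DGT).** Set $\alpha=\gamma/(36L)$, $P_0=0$, $W^0=M^0=\mathcal B(0)$ and $S^0=D-W^0$. For $j=0,1,\dots$, do the following.

1. Form the local targets $B^j=M^j+\eta S^j$.
2. For $k_j\le k<k_{j+1}$, using the price trigger of (3), compute
$$W_k=\mathcal B(P_k),\qquad P_{k+1}=P_k+(R-I)\hat P_k+\alpha(B^j-W_k). \tag{7}$$
Let $W^{j+1}$ be the average of the $W_k$ over the phase.
3. Push once and update the memory:
$$S^{j+1}=CS^j-(W^{j+1}-W^j),\qquad M^{j+1}=\sigma M^j+(1-\sigma)W^{j+1}. \tag{8}$$

Every message is a single vector in $\mathbb R^m$, and each agent stores $O(m)$ numbers. The rows of $W^j$ satisfy the local constraints. The choice $e_k=0$ gives periodic price broadcasts.

### C. Accelerated Algorithm

Choose an integer $r\ge1$ with $\varsigma^r\le\lambda:=\sqrt\rho/40$, and let $\mathsf R=R^r$.

**Algorithm 2 (Accelerated RP-DGT).** Set $\alpha=1/(2L)$, $\bar T=\infty$, and

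$$a_t=\frac{\alpha(t+1)}2,\qquad A_t=\frac{\alpha t(t+1)}4,\qquad\tau_t=\frac2{t+2}.$$

Keep the initialization and steps 1 and 3 of Algorithm 1, and replace step 2 as follows. Let $Q_0$ be the final $Q$ of the previous phase, or $0$ in phase $0$. Set $Y_0=Q_0$, $G_{-1}=0$ and $W_{-1}=B^j$. For $0\le t<T_j$, compute

$$\begin{aligned}
P_t&=\mathsf R\big[(1-\tau_t)Y_t+\tau_tQ_t\big],& W_t&=\mathcal B(P_t),\\
G_t&=\mathsf R\,[G_{t-1}+W_t-W_{t-1}],\\
Q_{t+1}&=\mathsf RQ_t-a_tG_t,& Y_{t+1}&=P_t-\tau_ta_tG_t .
\end{aligned}\tag{9}$$

Output $W^{j+1}=A_{T_j}^{-1}\sum_{t<T_j}a_tW_t$.

Recursion (9) is a variant of accelerated gradient tracking [4], [15] that uses only $R$. Each of its iterations takes $3r$ pull rounds.

## IV. Convergence Analysis

Assumptions 1 and 2 hold throughout this section. The letter $c$ denotes constants that depend only on the four network parameters. They do not otherwise depend on $n$, $m$, the costs or $\bar T$. Put $\omega=(1+\delta)^{1/\bar T}$, which equals $1$ when $\bar T=\infty$, and assume that

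$$\Lambda^2:=\|p^*\|^2+\frac{\|D-W^*\|^2}{L^2}+\sum_{k\ge0}\omega^ke_k^2<\infty .$$

The last sum is absent for Algorithm 2. We write $X_k=P_k-\mathbf 1p^{*\top}$, $U_k=W_k-W^*$ and $U^j=W^j-W^*$.

### A. Supporting Lemmas

The first lemma is the main idea. Up to a vanishing transient, the target has the same $\pi$-average as an allocation that each agent forms by mixing its own past allocations with its optimal one. The optimal allocation always receives weight at least $\rho$.

**Lemma 1.** Let $\mu_{l,i}=(1-\sigma)\sigma^l-\eta\nu_{l,i}$. Then $\mu_{l,i}\ge0$ and $\sum_{l\ge0}\mu_{l,i}\le1-\rho$. Moreover, $B^j-W^*=V^j+Z^j+E^j$, where

$$v_i^j=\sum_{l=0}^j\mu_{l,i}u_i^{j-l},\qquad \pi^\top Z^j=0,\qquad\|E^j\|\le2L\Lambda\sigma^j,$$

$$\|Z^j\|^2\le\frac{\rho L}4\sum_{l=0}^j(1-\sigma)\sigma^l\,\Phi(U^{j-l}).$$

*Proof.* See Appendix A.

Define
$$\Psi_j=\sum_i\pi_i\sum_{l=0}^j\mu_{l,i}\varphi_i(u_i^{j-l}),\qquad\Gamma_j=\Psi_j+\|Z^j\|^2/L.$$

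**Lemma 2.** If positive weights satisfy $b_{j+1}\le qb_j$, then $\sum_jb_j\|E^j\|\le cb_0L\Lambda$, and for every $J$,

$$\sum_{j=0}^Jb_j\Gamma_j\le b_0L\Lambda^2+\Big(1-\frac\rho2\Big)\sum_{j=1}^Jb_{j-1}\Phi(U^j). \tag{10}$$

*Proof.* See Appendix B.

The next two lemmas bound the error within a phase in terms of $\Gamma_j$.

**Lemma 3.** Every iteration $k$ in phase $j$ of Algorithm 1 satisfies

$$\begin{aligned}
&\tfrac12\|X_{k+1}\|^2-\tfrac12\|X_k\|^2+\tfrac\gamma4\|\tilde X_k\|^2+\alpha\Phi(U_k)+\tfrac{\alpha\rho}2H(X_k)\\
&\qquad\le\alpha\Gamma_j+\alpha\|E^j\|\,\|X_{k+1}\|+\tfrac{24}\gamma e_k^2 .
\end{aligned}\tag{11}$$

*Proof.* See Appendix C.

**Lemma 4.** In phase $j$ of Algorithm 2, let $O_t=Q_t-\mathbf 1p^{*\top}$. For $1\le T\le T_j$,

$$\begin{aligned}
&\tfrac12\|O_T\|^2-\tfrac12\|O_0\|^2+\big(1-\tfrac\rho8\big)\sum_{t<T}a_t\Phi(U_t)\\
&\qquad\le\big(1+\tfrac\rho8\big)A_T\Gamma_j+A_T\|E^j\|\max_{t\le T}\|O_t\|+\alpha^2\|E^j\|^2 .
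\end{aligned}\tag{12}$$

*Proof.* See Appendix D.

### B. Convergence of RP-DGT

**Theorem 1 (Sublinear rate with logarithmically many pushes).** For every cap $\bar T$, Algorithm 1 satisfies $\sup_k\|X_k\|\le c\Lambda$ and

$$\sum_{k\ge0}\Big[\|W_k-W^*\|^2+L^2\|\tilde P_k\|^2+L\pi_{\min}\big(f(\bar p_k)-f^*\big)\Big]\le cL^2\Lambda^2 . \tag{13}$$

In particular, $W_k\to W^*$. If $\bar T=\infty$, the first $k$ iterations contain at most $\log k/\log(1+\delta/2)$ push rounds, and

$$\|W^j-W^*\|^2\le cL^2\Lambda^2/k_j\qquad(j\ge1).$$

*Proof.* Fix $\bar k\ge1$, and let $J$ be the phase containing iteration $\bar k-1$. By convexity, $T_{j-1}\Phi(U^j)$ is at most the sum of $\Phi(U_k)$ over phase $j-1$. Sum (11) over $k<\bar k$ and apply Lemma 2 with $b_j=T_j$. This gives

$$\tfrac12\|X_{\bar k}\|^2+\sum_{k<\bar k}\Big[\tfrac\gamma4\|\tilde X_k\|^2+\tfrac{\alpha\rho}2\big(\Phi(U_k)+H(X_k)\big)\Big]\le c\Lambda^2+c\Lambda\max_{k\le\bar k}\|X_k\|.$$

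Applying this inequality at an index attaining the maximum shows that the maximum is at most $c\Lambda$. The right side is therefore at most $c\Lambda^2$.

Smoothness and $\|\nabla h_i(x)\|^2\le2Lh_i(x)$ give $h_i(y)\le2h_i(x)+L\|y-x\|^2$. Hence

$$\pi_{\min}\big(f(\bar p_k)-f^*\big)\le H(\mathbf 1\bar x_k^\top)\le2H(X_k)+L\|\tilde X_k\|^2. \tag{14}$$

Together with $\|U_k\|^2\le2L\Phi(U_k)$, this proves (13). The last two claims follow from convexity and (6). ∎

The summand in (13) controls both the supply-demand mismatch and the price disagreement. It therefore yields the ergodic $O(1/k)$ bound on the optimality residual in [3, Theorem 4], and it also covers local constraints.

**Theorem 2 (Linear rate).** Suppose that $f(p)-f^*\ge\frac\beta2\|p-p^*\|^2$ on the ball $\|p-p^*\|\le c\Lambda$ of Theorem 1. Let $\kappa=\max\{1,L/(\beta\pi_{\min})\}$, and choose a finite cap $\bar T\ge\max\{T_0,3\kappa/\gamma\}$. Then

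$$\|W_k-W^*\|^2\le cL^2\Lambda^2(1+\delta)^{-k/\bar T},\qquad\|W^j-W^*\|^2\le cL^2\Lambda^2(1+\delta/2)^{-j}.$$

With the smallest such cap, accuracy $\varepsilon$ takes $O(\kappa\log(1/\varepsilon))$ iterations and $O(\log(1/\varepsilon))$ push rounds, uniformly in $\kappa$.

*Proof.* Put $\chi=\gamma\rho/(144\kappa)$. By (14),
$$H(X_k)\ge\tfrac L{4\kappa}\|\bar x_k\|^2-\tfrac L2\|\tilde X_k\|^2,$$
and consequently
$$\tfrac\gamma4\|\tilde X_k\|^2+\tfrac{\alpha\rho}2H(X_k)\ge\tfrac\chi2\|X_k\|^2 .$$
Also $\omega\le1+\delta/\bar T\le1+\chi$, so $\omega(1-\chi)\le1$. Multiplying (11) by $\omega^{k+1}$ gives

$$\tfrac12\omega^{k+1}\|X_{k+1}\|^2-\tfrac12\omega^k\|X_k\|^2+\alpha\omega^{k+1}\Phi(U_k)\le\omega^{k+1}\big(\alpha\Gamma_j+c\alpha\Lambda\|E^j\|+ce_k^2\big).$$

Take $b_j=T_j\omega^{k_{j+1}}$. By (5), $1+\delta/2\le b_{j+1}/b_j\le(1+\delta)^2\le q$. By convexity,

$$b_j\Phi(U^{j+1})\le(1+\delta)\sum_{k=k_j}^{k_{j+1}-1}\omega^{k+1}\Phi(U_k).$$

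Since $(1-\rho/2)(1+\delta)\le1-\rho/4$, summation and Lemma 2 yield

$$\tfrac12\omega^{\bar k}\|X_{\bar k}\|^2+\tfrac{\alpha\rho}4\sum_{k<\bar k}\omega^{k+1}\Phi(U_k)\le c\Lambda^2 .$$

The first claim follows from $\|U_k\|\le L\|X_k\|$. The second follows from $\alpha b_j\Phi(U^{j+1})\le c\Lambda^2$ and the growth of $b_j$. ∎

Smooth unconstrained costs make $f$ strongly convex, so Theorem 2 includes the linear case of [3, Theorem 4].

### C. Convergence of Accelerated RP-DGT

**Theorem 3 (Accelerated rate).** After $j\ge1$ phases, Algorithm 2 has used $3rk_j$ pull rounds and $j\le\log k_j/\log(1+\delta/2)$ push rounds, and

$$\|W^j-W^*\|^2\le cL^2\Lambda^2/k_j^2 .$$

Thus accuracy $\varepsilon$ takes $O(\varepsilon^{-1/2})$ pull rounds and $O(\log(1/\varepsilon))$ push rounds.

*Proof.* Take $b_j=A_{T_j}$, so that $b_{j+1}\le(1+\delta)^2b_j\le qb_j$ and $b_0\le c/L$. Sum (12) over the complete phases $0,\dots,J-1$ and the first $T$ iterations of phase $J$. The distance terms telescope. By convexity, a complete phase $j$ satisfies $\sum_ta_t\Phi(U_t)\ge b_j\Phi(U^{j+1})$. Lemma 2 and $(1+\rho/8)(1-\rho/2)\le1-3\rho/8$ give

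$$\tfrac12\|O_T\|^2+\tfrac\rho4\sum_{j=1}^Jb_{j-1}\Phi(U^j)\le c\Lambda^2+c\Lambda\Omega ,$$

where $\Omega$ is the largest value of $\|O_t\|$ so far, over all phases. As in Theorem 1, $\Omega\le c\Lambda$, and hence $b_{j-1}\Phi(U^j)\le c\Lambda^2$. Now use $b_{j-1}\ge T_{j-1}^2/(8L)$ and (6). ∎

## V. Lower Bounds

### A. Pull Rounds and Connectivity

In a *span algorithm*, agent $i$ holds a subspace of $\mathbb R^m$, initially spanned by $d_i$. It may adjoin best responses to any prices in this subspace at no cost. In each round it may adjoin the subspaces of its in-neighbors in the graph being used. Its output lies in its subspace. DDGT, ET-DGT and both of our algorithms have this form. The following result adapts the chain construction of Arjevani and Shamir [16].

**Theorem 4.** Fix any pull and push graphs on $n\ge2$ agents, and let $N\ge0$. In each case below there is an instance with $L=1$, $\|p^*\|\le1$ and $\sum_i\|d_i-w_i^*\|^2\le1$ on which every span algorithm has

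$$\sum_i\|w_i-w_i^*\|^2\ge\frac1{128(N+1)^2}.$$

1. The algorithm uses at most $N$ rounds in total.
2. The pull graph is not strongly connected, and the algorithm uses at most $N$ push rounds and any number of pull rounds.

*Proof.* See Appendix E.

Case 1 shows that the pull count in Theorem 3 has optimal order. Case 2 matters because [2] and [3] require only spanning trees with a common root. That condition is enough for convergence, but a pull graph that is not strongly connected forces polynomially many push rounds.

### B. Push Rounds

In an *anonymous algorithm*, all agents run the same deterministic program. An agent knows its own problem data and the network parameters. At each step it computes a pull message and a push message, which may be real vectors of any length. It then receives only its rows of the products of $R$ and $C$ with the stacked messages. A push round is a step at which some push message is nonzero. Algorithms 1 and 2 are anonymous. The next result uses an indistinguishability argument in the spirit of [11].

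**Theorem 5.** For every $N\ge0$ there are two networks with parameters $(\varsigma,K,\sigma,\vartheta)=(0,26,5/8,1/2)$, each carrying an instance with $m=L=1$, $|p^*|\le1$ and $\|D-W^*\|\le1$, that have the following property. Every anonymous algorithm using at most $N$ push rounds, and any number of pull rounds, satisfies

$$\|W-W^*\|^2\ge2^{-4N-11}$$

on at least one of them.

*Proof.* See Appendix F.

The constants in Theorem 3 are uniform over networks with these parameters. The anonymous push complexity of this class is therefore $\Theta(\log(1/\varepsilon))$. The two networks grow with $N$, so Theorem 5 concerns the class and makes no claim about a single network known to the designer.

## VI. Conclusion

The two networks of dual gradient tracking have very different communication requirements. When the pull graph is strongly connected, it can carry the whole cost of ill conditioning, and the push network is needed only $\Theta(\log(1/\varepsilon))$ times. Otherwise polynomially many push rounds are unavoidable for span algorithms.

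These results concern orders of growth. The constants are conservative, with $1/\delta=1536K^2/(\vartheta^2(1-\sigma)^3)$, and we report no experiments. The pushes also follow a common schedule. The best dependence on the network parameters, local asynchronous push triggers, and time-varying pull graphs remain open.

## VII. Appendix

### A. Proof of Lemma 1

Since $\eta K\le(1-\sigma)/32$, condition (4) gives

$$0\le\mu_{l,i}\le\tfrac{33}{32}(1-\sigma)\sigma^l. \tag{15}$$

The series $\sum_l\Theta_l$ telescopes to $\pi_C\mathbf 1^\top$. Hence $\sum_l\nu_{l,i}=\theta/\pi_i\ge\vartheta$, and $\sum_l\mu_{l,i}\le1-\rho$.

Induction on (8) gives

$$S^j=C^j(D-W^*)-\sum_{l=0}^j\Theta_lU^{j-l},\qquad M^j-W^*=\sigma^{j+1}U^0+\sum_{l=0}^j(1-\sigma)\sigma^lU^{j-l}.$$

The decomposition therefore holds with

$$Z^j=\eta\sum_{l=0}^j\big(\operatorname{diag}(\nu_l)-\Theta_l\big)U^{j-l},\qquad E^j=\sigma^{j+1}U^0+\eta C^j(D-W^*).$$

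The definition of $\nu_l$ gives $\pi^\top Z^j=0$. By (4), the Cauchy–Schwarz inequality and $\|U\|^2\le2L\Phi(U)$,

$$\|Z^j\|^2\le\frac{8L\eta^2K^2}{(1-\sigma)^2}\sum_{l=0}^j(1-\sigma)\sigma^l\Phi(U^{j-l}).$$

The prefactor equals $\rho L/4$.

Finally, $\mathbf 1^\top(D-W^*)=0$ implies $C^j(D-W^*)=-\sum_{l>j}\Theta_l(D-W^*)$. Since $\|U^0\|\le L\|p^*\|$ and $\eta K\le1-\sigma$, we obtain
$$\|E^j\|\le\sigma^j\big(L\|p^*\|+\|D-W^*\|\big)\le2L\Lambda\sigma^j.\qquad∎$$

### B. Proof of Lemma 2

We have $1-q\sigma\ge(1-\sigma)/2$, which proves the first claim. Put $\mu'_{l,i}=\mu_{l,i}+\frac\rho4(1-\sigma)\sigma^l$. By Lemma 1,

$$\Gamma_j\le\sum_i\pi_i\sum_{l=0}^j\mu'_{l,i}\varphi_i(u_i^{j-l}),\qquad\sum_{l\ge0}\mu'_{l,i}\le1-\tfrac{3\rho}4 .$$

By (15), $\mu'_{l,i}\le2(1-\sigma)\sigma^l$. Thus

$$\sum_{l\ge0}\mu'_{l,i}q^{l+1}\le1-\frac{3\rho}4+\frac{2(q-1)}{1-q\sigma}\le1-\frac\rho2 .$$

Set $b_{-1}=b_0$, so that $b_{t+l}\le q^{l+1}b_{t-1}$ for all $t,l\ge0$. After exchanging the order of summation in $\sum_{j\le J}b_j\Gamma_j$, the coefficient of $\pi_i\varphi_i(u_i^t)$ is at most $(1-\rho/2)b_{t-1}$. The term with $t=0$ is bounded using the equality case of (2):
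$$\Phi(U^0)\le\langle-\mathbf 1p^{*\top},U^0\rangle\le L\|p^*\|^2.\qquad∎$$

### C. Proof of Lemma 3

We omit the indices $j$ and $k$ where possible.

**Step 1: The price recursion.** Put $\Xi=\alpha Z+(R-I)(\hat P-P)$. Then $\pi^\top\Xi=0$ and $\|\Xi\|^2\le2\alpha^2\|Z\|^2+8e_k^2$. By (7),

$$X_{k+1}=X'+\alpha E,\qquad X'=RX+\alpha(V-U)+\Xi .$$

In particular, $\frac12\|X_{k+1}\|^2\le\frac12\|X'\|^2+\alpha\|E\|\|X_{k+1}\|$. We also have

$$\|RX\|^2\le\|X\|^2-\gamma\|\tilde X\|^2,\qquad(R-I)X=(R-I)\tilde X,\qquad\langle RX,\Xi\rangle=\langle R\tilde X,\Xi\rangle .$$

Expanding the square and applying Young's inequality gives

$$\begin{aligned}
\tfrac12\|X'\|^2&\le\tfrac12\|X\|^2-\tfrac\gamma2\|\tilde X\|^2+\alpha\langle X,V-U\rangle\\
&\quad+2\alpha\|\tilde X\|\|V-U\|+\|\tilde X\|\|\Xi\|+\alpha^2\|V-U\|^2+\|\Xi\|^2\\
&\le\tfrac12\|X\|^2-\tfrac\gamma4\|\tilde X\|^2+\alpha\langle X,V-U\rangle+\tfrac{9\alpha^2}\gamma\|V-U\|^2+\tfrac3\gamma\|\Xi\|^2 .
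\end{aligned}\tag{16}$$

**Step 2: Comparison with past allocations.** Fix an agent and drop its index. Let $u=\nabla h(x)$ and $\mu_*=1-\sum_{l\le j}\mu_l\ge\rho$. By (2),

$$x^\top(v-u)\le\sum_{l\le j}\mu_l\varphi(u^{j-l})-\varphi(u)-\mu_*h(x)-\frac1{2L}\sum_{l\le j}\mu_l\|u^{j-l}-u\|^2 .$$

Use $\frac12h(x)\ge\|u\|^2/(4L)$ and the convexity bound
$$\|v-u\|^2\le\sum_{l\le j}\mu_l\|u^{j-l}-u\|^2+\mu_*\|u\|^2.$$
Summing over agents with weights $\pi_i$ gives

$$\langle X,V-U\rangle\le\Psi_j-\Phi(U)-\tfrac\rho2H(X)-\tfrac1{4L}\|V-U\|^2 .$$

Substitute this into (16). Since $9\alpha^2/\gamma=\alpha/(4L)$ and $6\alpha^2/\gamma\le\alpha/L$, inequality (11) follows. ∎

### D. Proof of Lemma 4

Subtract $\mathbf 1p^{*\top}$ from $Y_t$, keeping its name, and omit the phase index. Put $\Delta_t=\|W_t-W_{t-1}\|$. For a scalar sequence $(v_t)$, define $[v]=(\sum_{t<T}(t+1)^2v_t^2)^{1/2}$.

**Step 1: Averages.** Recursion (9) gives $\bar g_t=(W_t-B)^\top\pi$ and

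$$\bar o_{t+1}=\bar o_t-a_t\bar g_t,\qquad\bar y_{t+1}=\bar x_t-\tau_ta_t\bar g_t,\qquad A_{t+1}\bar y_{t+1}-A_t\bar y_t=a_t\bar o_{t+1}.$$

Define

$$\psi(y)=H(\mathbf 1y^\top)-\langle B-W^*,\mathbf 1y^\top\rangle,\qquad\mathcal D_t(y)=H(\mathbf 1y^\top)+\Phi(U_t)-\bar u_t^\top y .$$

Then $\psi(y)=\mathcal D_t(y)-\Phi(U_t)+\bar g_t^\top y$, so

$$\begin{aligned}
&A_{t+1}\psi(\bar y_{t+1})-A_t\psi(\bar y_t)+a_t\Phi(U_t)+\tfrac12\|\bar o_{t+1}\|^2-\tfrac12\|\bar o_t\|^2\\
&\qquad=A_{t+1}\mathcal D_t(\bar y_{t+1})-A_t\mathcal D_t(\bar y_t)-\tfrac12a_t^2\|\bar g_t\|^2 .
\end{aligned}$$

The function $\mathcal D_t$ is the weighted sum of the Bregman divergences of the $h_i$ at $x_{i,t}$. Smoothness and $A_{t+1}\tau_t^2\le\alpha$ give

$$2A_{t+1}\mathcal D_t(\bar y_{t+1})\le\tfrac12a_t^2\|\bar g_t\|^2+\tfrac14(t+1)^2\|\tilde X_t\|^2 .$$

For $t\ge1$, inequality (2) gives $\Delta_t^2\le4L\big(\mathcal D_t(\bar y_t)+\mathcal D_{t-1}(\bar y_t)\big)$, and we have $A_t/(4L)\ge\alpha^2(t+1)^2/16$. Write $\xi_t=\|\tilde X_t\|$ and sum over $t<T$, using $A_0=0$:

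$$A_T\psi(\bar y_T)+\sum_{t<T}a_t\Phi(U_t)+\tfrac12\|\bar o_T\|^2-\tfrac12\|\bar o_0\|^2\le\tfrac14[\xi]^2-\tfrac{\alpha^2}{16}\big([\Delta]^2-\Delta_0^2\big). \tag{17}$$

**Step 2: Disagreements.** Put $\zeta_t=\|\tilde G_t\|$ and $z_t=\|\tilde O_t\|$, with $\xi_{-1}=\zeta_{-1}=0$. From (9),

$$\zeta_t\le\lambda(\zeta_{t-1}+\Delta_t),\qquad z_{t+1}\le\lambda z_t+a_t\zeta_t,\qquad\xi_t\le\lambda(\xi_{t-1}+\alpha\zeta_{t-1}+\tau_tz_t).$$

Delaying a sequence by one step increases $[\cdot]$ by at most a factor of $2$. Let $s=z_0+\alpha[\Delta]$ and $z=(\sum_{t=1}^Tz_t^2)^{1/2}$. Since $\lambda\le1/4$ and $(t+1)\tau_t\le2$, the three recursions give in turn

$$[\zeta]\le2\lambda[\Delta],\qquad z\le2\lambda s,\qquad[\xi]\le4\lambda(\alpha[\zeta]+z_0+z)\le6\lambda s .$$

Therefore
$$\tfrac14[\xi]^2+\tfrac12z_T^2\le11\lambda^2s^2\le\tfrac\rho{64}\big(z_0^2+\alpha^2[\Delta]^2\big).$$
Adding $\frac12z_T^2-\frac12z_0^2$ to both sides of (17) yields

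$$A_T\psi(\bar y_T)+\sum_{t<T}a_t\Phi(U_t)+\tfrac12\|O_T\|^2-\tfrac12\|O_0\|^2\le\tfrac{\rho\alpha^2}{64}\Delta_0^2 . \tag{18}$$

**Step 3: The target.** By Lemma 1, (2) and $h_i\ge0$, we have $\langle V,\mathbf 1y^\top\rangle\le\Psi_j+H(\mathbf 1y^\top)$. Also, $\pi^\top Z=0$, and $\bar y_T$ is a convex combination of $\bar o_1,\dots,\bar o_T$. Hence

$$\psi(\bar y_T)\ge-\Psi_j-\|E\|\max_{t\le T}\|O_t\|.$$

Convexity gives $\|V\|^2\le2L\Psi_j$, and so
$$\Delta_0^2=\|U_0-V-Z-E\|^2\le8L\big(\Phi(U_0)+\Gamma_j\big)+4\|E\|^2 .$$
The right side of (18) is thus at most $\frac\rho8a_0(\Phi(U_0)+\Gamma_j)+\alpha^2\|E\|^2$. Since $a_0\le A_T$, this proves (12). ∎

### E. Proof of Theorem 4

In case 1, let $\mathcal I$ consist of any one agent, and count every round. In case 2, let $\mathcal I$ be a nonempty proper set of agents that receives no pull messages from outside, and count only push rounds. Choose agents $a\in\mathcal I$ and $b\notin\mathcal I$.

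Let $m=4N+4$ and $\tau=1/(2m^{3/2})$. In terms of the coordinate vectors, set $v_l=\mathbf e_l-\mathbf e_{l+1}$ for $l<m$ and $v_m=\mathbf e_m$. All costs are $\|w\|^2/2$. Take

$$\mathcal W_a=\operatorname{span}\{v_l:l\text{ odd}\},\qquad\mathcal W_b=\operatorname{span}\{v_l:l\text{ even}\},\qquad d_a=\tau\mathbf e_1 .$$

All other agents are loads, and all other demands are zero. The unique feasible allocation is
$$w_a^*=\tau\sum_{l\text{ odd}}v_l,\qquad w_b^*=\tau\sum_{l\text{ even}}v_l .$$
Best responses are orthogonal projections, and the optimal price has coordinates $p_l^*=\tau(1+2(m-l))$. The stated norm bounds follow.

Let $\mathcal V_l$ be the span of the first $l$ coordinate vectors. The best response of $a$ preserves $\mathcal V_l$ for even $l$, and that of $b$ preserves it for odd $l$. By induction, after $t\le N$ counted rounds the agents in $\mathcal I$ hold subspaces of $\mathcal V_{2t+2}$, and the others hold subspaces of $\mathcal V_{2t+3}$. Local computations and uncounted rounds preserve this property.

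The output of $a$ therefore vanishes in its last $m/2$ coordinates. Every coordinate of $w_a^*$ is $\pm\tau$, so the error is at least $m\tau^2/2=1/(128(N+1)^2)$. ∎

### F. Proof of Theorem 5

**Step 1: The networks.** Let $u=2^{N+2}$. Each network has a hub of $n_H=(N+2)u$ agents and layers $0,\dots,N+1$ of sizes $n_l$. In the first network, $n_l=u$ for every layer. In the second, $n_l=u+2^l$ for $l\le N$, and $n_{N+1}=u/2$. Put $n_{N+2}=0$.

An agent in layer $l$ pushes the fraction $1/(2n_l)$ to each agent in layer $l+1$. These fractions total at most $5/8$, and the rest is split equally among the hub agents. A hub agent splits its whole message equally among the hub agents. Thus $\pi_C$ is uniform on the hub.

Let $R=\mathbf 1\pi^\top$. Here $\pi$ assigns mass $1/2$ to the hub and mass $1/(2(N+2))$ to each layer, uniformly within each group. Then $\varsigma=0$, and $\theta$ is the weight of a hub agent. Every ratio $\pi_i/\theta$ lies in $[4/5,2]$, so $\vartheta=1/2$ is valid.

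After $l\ge1$ pushes, at most $(5/8)^l$ of any agent's mass remains in the layers, and the rest is uniform on the hub. The rows of $C^l$ belonging to layer agents have sums at most $2^{-l}$. There are at most $5n_H/4$ layer agents. It follows that all absolute row and column sums of $C^l-\pi_C\mathbf 1^\top$ are at most $4(5/8)^l$, and this also holds for $l=0$. Those of $\Theta_l$ are then at most $10.4\,(5/8)^l$. Since $\pi_{\max}/\pi_{\min}\le5/2$, condition (4) holds with $K=26$ and $\sigma=5/8$.

**Step 2: The instances.** All costs are $w^2/2$. Hub agents are unconstrained, and layer agents are loads. Demands equal $1$ in layer $0$ and vanish elsewhere. The optimal price and each optimal hub allocation equal $n_0/n_H\le1$. This value differs by $1/n_H$ between the two networks.

**Step 3: Indistinguishability.** We claim that after $t\le N$ push rounds the following statements hold.

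- Agents in the same group have the same state.
- That state is the same in both networks.
- All layers $l>t$ have the same state.

The claim holds initially. Pull messages preserve it, because every agent receives one common average with the same group weights in both networks.

Consider the next push round, with $t<N$, and let $y_l$ and $y_H$ be the messages of the groups. Layer $0$ receives $0$, and layer $l\ge1$ receives $y_{l-1}/2$. The layers $l>t+1$ therefore keep a common state. Each hub agent receives

$$y_H+\frac1{n_H}\sum_{l=0}^{N+1}\Big(n_l-\frac{n_{l+1}}2\Big)y_l .$$

For $l<N$, the coefficient of $y_l$ is the same in both networks. For the last two layers we have $y_N=y_{N+1}$, and their combined coefficient $n_N+n_{N+1}/2=3u/2$ is also the same. This proves the claim.

The hub outputs thus coincide in the two networks. In one of them, every hub agent has error at least $1/(2n_H)$. Since the hub has mass $1/2$ and $n_H\le4^{N+2}$,
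$$\|W-W^*\|^2\ge\frac1{8n_H^2}\ge2^{-4N-11}.\qquad∎$$

## References

[1] J. Zhang, K. You, and K. Cai, "Distributed dual gradient tracking for resource allocation in unbalanced networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[2] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[3] X. Xu, X. Chen, D. Shi, and L. Shi, "Event-triggered dual gradient tracking for distributed resource allocation," arXiv:2511.13362, 2025.

[4] Z. Song, L. Shi, S. Pu, and M. Yan, "Provably accelerated decentralized gradient method over unbalanced directed graphs," arXiv:2107.12065, 2021.

[5] E. D. H. Nguyen, S. A. Alghunaim, K. Yuan, and C. A. Uribe, "On the performance of gradient tracking with local updates," arXiv:2210.04757, 2022.

[6] S. Zehtabi, D.-J. Han, S. Hosseinalipour, and C. Brinton, "Sporadic gradient tracking over directed graphs: A theoretical perspective on decentralized federated learning," arXiv:2602.00791, 2026.

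[7] A. S. Berahas, R. Bollapragada, and S. Gupta, "Balancing communication and computation in gradient tracking algorithms for decentralized optimization," arXiv:2303.14289, 2023.

[8] V. S. Mai and E. H. Abed, "Distributed optimization over weighted directed graphs using row stochastic matrix," in *Proc. Amer. Control Conf.*, 2016.

[9] L. Liang, X. Chen, G. Luo, and K. Yuan, "Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks," in *Proc. ICML*, 2025.

[10] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[11] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," in *Proc. Allerton Conf.*, 2015.

[12] D. Jakovetić, J. M. F. Moura, and J. Xavier, "Linear convergence rate of a class of distributed augmented Lagrangian algorithms," *IEEE Trans. Autom. Control*, vol. 60, 2015.

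[13] Z. Allen-Zhu and Y. Yuan, "Improved SVRG for non-strongly-convex or sum-of-non-convex objectives," in *Proc. ICML*, 2016.

[14] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, vol. 28, 2018.

[15] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," *J. Mach. Learn. Res.*, vol. 25, 2024.

[16] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.
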